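# Group Testing with Correlation under Arbitrary Edge-Faulty Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge-faulty model of correlated group testing, the edges of a known graph survive independently. Each component of the surviving graph is then defective with probability $p$. Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti introduced approximate recovery in this model, treated cycles, trees, grids and block models, and left general graphs open.

We show that on every graph, for all edge probabilities, the number of tests is governed by the number of components. Up to constants and a change in the error parameter, it equals $p\log(1/p)$ times the number of components needed to cover almost all nodes. In this sense, a tester who cannot see the components does as well as one who can.

The main step is a theorem about percolation. If any two nodes of a set $A$ are disconnected with probability at least $\alpha$, then $A$ meets at least $\delta|A|$ components in expectation, where $\delta>0$ depends only on $\alpha$. There is no assumption on degrees, symmetry or distance from criticality.

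## 1 Introduction

Group testing identifies the defective members of a population by testing pools. A pool is positive exactly when it contains a defective. For $n$ independent items, each defective with probability $p$, the number of tests has order $np\log(1/p)$. When states are correlated through a network, far fewer tests may suffice.

The closest work to ours is [NKC+22]. Its strategies divide the graph into groups, test one representative per group, and copy that state to the group. Each graph family there has its own construction. Its component-based lower bound reveals the components to the tester, and is informative only when less than one error is allowed on average. The authors ask for strategies on general graphs and for the gap between their bounds to be narrowed.

Later work [NSS24] handles arbitrary priors with $O(H(X)+\mu)$ adaptive tests, where $H(X)$ is the entropy of the states and $\mu$ is the expected number of defectives. That bound is for exact recovery. Here $\mu=pn$, so it remains linear in $n$ however few components there are. Other graph-based priors are studied in [AU21, LCZ26].

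On a general graph, the components might be few and large but located unpredictably, so that no fixed representatives work. Excluding this is related to uniqueness theorems in percolation [AKN87, Hut20, EH21]. Those theorems rely on degree bounds, symmetry, or room to increase the edge probabilities. We have none of these.

### 1.1 The Model

Let $G=(V,E)$ have $n$ nodes. Edge $e$ is *open* with probability $r_e\in(0,1)$, independently, and $\omega$ is the graph of open edges. When all $r_e=r$, this is the graph $G_r$ of [NKC+22]. Each component of $\omega$ is defective with probability $p\le1/2$, independently. This gives the state vector $X\in\{0,1\}^V$. The tester knows $G$, $(r_e)$ and $p$, but not $\omega$.

Let $\mathrm{OPT}(\epsilon)$ be the least expected number of tests of an adaptive algorithm that misclassifies at most $\epsilon pn$ nodes in expectation. We scale the error by $p$ because error $pn$ is achieved with no tests.

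Consider randomized rules that see $\omega$ and select some of its components, leaving at most $\epsilon n$ nodes uncovered in expectation. Let $\kappa(\epsilon)$ be the least expected number of selected components. Thus $\kappa(0)$ is the expected number of components.

### 1.2 Contributions

**Theorem 1.** For every $\epsilon\in(0,1/2)$ there are $\epsilon'>0$ and $C<\infty$, depending only on $\epsilon$, such that for all $G$, $(r_e)$ and $p$,
$$\tfrac12\,\kappa(2\epsilon)\,p\log\tfrac1p\ \le\ \mathrm{OPT}(\epsilon)\ \le\ 1+C\,\kappa(\epsilon')\,p\log\tfrac1p .$$
The lower bound holds even if the tester is told $\omega$. The upper bound is attained by testing representatives chosen in advance and copying their states.

Call $A\subseteq V$ *$\alpha$-separated* if $\mathbb P(a\not\leftrightarrow a')\ge\alpha$ for all distinct $a,a'\in A$. Let $K(A)$ be the number of components that meet $A$.

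**Theorem 2.** For every $\alpha\in(0,1)$ there is $\delta(\alpha)>0$ such that every $\alpha$-separated set, in every finite graph, satisfies $\mathbb EK(A)\ge\delta(\alpha)|A|$.

In particular, a maximal separated set consists of at most $\kappa(0)/\delta(\alpha)$ representatives, and every node is connected to a fixed one of them with probability above $1-\alpha$. This extends the tree partition of [NKC+22] to all graphs.

Our constants are iterated exponentials, and $\epsilon'$ is much smaller than $\epsilon$. We therefore also give a guarantee with small constants, at the price of a factor $\log(1/p)$.

**Theorem 3.** For $0<\epsilon\le1/64$, the strategy of Section 6 misclassifies at most $64\epsilon pn$ nodes and uses at most $1+\frac3\epsilon\log\frac1p\cdot\mathrm{OPT}(\epsilon)$ tests, both in expectation.

### 1.3 Methods and Ideas

Suppose a separated set meets few components. We first find a subset for which meeting many components is extremely unlikely. This combines a concentration bound for $K(A)$ with the recently proved Kozma–Nitzan inequality. The concentration proof resamples the edges around some components while keeping others sealed, an idea of Gladkov and Zimin [GZ24, Gla24].

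On that subset we can condition on very unlikely disconnection events without creating many components. One such conditioning splits $\omega$ into many interlaced subgraphs. Another gives a sparse cut of $\omega$ that agrees with an independent state vector. Together they describe that state vector in fewer bits than its entropy allows.

## 2 Preliminaries and Notations

We write $\log=\log_2$. Entropies use natural logarithms, and $H(x)$ denotes binary entropy when $x$ is a number. Put $\|Z\|_j=(\mathbb E|Z|^j)^{1/j}$. Nodes of $A$ are called *terminals*, and $J(A)$ counts the components with exactly one terminal.

A collection of disjoint node sets *occurs* if each set is a component of $\omega$. This event depends only on the edges touching the union $U$ of the sets. Given the event, the remaining edges form percolation on $G-U$. If $A$ is $\alpha$-separated in $G$, then so is $A\setminus U$ in $G-U$.

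The following lemma gives the lower bound in Theorem 1.

**Lemma 4.** If $\hat X$ misclassifies at most $\epsilon pn$ nodes in expectation, then $I(X;\hat X\mid\omega)\ge\frac12\kappa(2\epsilon)\,p\ln\frac1p$.

*Proof.* Given $\omega$, let $D_S$ be the expected fraction of misclassified nodes in the component $S$. Put $x_S=(1-2D_S/p)_+$. By Fano's inequality, $\hat X$ carries at least $(H(p)-H(D_S))_+$ information about the state of $S$. Since $H'\ge\ln(1/p)$ on $(0,p/2]$, this is at least $\frac p2x_S\ln\frac1p$. The component states are independent, so these bounds add.

Selecting $S$ with probability $x_S$ leaves at most $\mathbb E\sum_S2|S|D_S/p\le2\epsilon n$ nodes uncovered. Hence $\mathbb E\sum_Sx_S\ge\kappa(2\epsilon)$. ∎

The test outcomes form a prefix-free binary string. They therefore carry at most $\ln2$ information per expected test, whether or not $\omega$ is known. The lower bound follows.

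### 2.1 Known Results

**(F1) Harris' inequality.** Decreasing functions of $\omega$ are positively correlated. By Strassen's theorem, percolation conditioned on a decreasing event can therefore be realized as a subgraph of $\omega$.

**(F2) The entropy inequality.** For laws $Q,P$ and any function $f$, we have $\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f$.

**(F3) The Kozma–Nitzan inequality.** For nodes $s,g$ and a nonempty set $B$ in a finite graph,
$$\mathbb P(s\leftrightarrow g)\ge\mathbb P(s\leftrightarrow B)\min_{a\in B}\mathbb P(a\leftrightarrow g).$$
This was conjectured in [KN24] and proved in 2026. See [Gou26] and [Jor26, (1)]; the latter also lists the original proofs.

**(F4) Important cuts** (Marx; Chen, Liu and Lu; see [CFK+15, §8.2]). Fix a graph, disjoint node sets $R,B$, and $f\ge0$. There is a family of at most $4^f$ node sets, each avoiding $B$ and having at most $f$ boundary edges, with the following property. Whenever deleting at most $f$ edges separates $R$ from $B$, the nodes still reachable from $R$ all lie in one member of the family.

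**(F5) Depth-first order.** List some nodes of a graph in depth-first order, one component after another. If a two-coloring has $f$ bichromatic edges, then at most $2f$ consecutive pairs lie in one component and differ in color. This holds because the search traverses each tree edge twice. The same linearization is used for label prediction in [HLP08, CGVZ13].

### 2.2 A Coupling

For $\sigma:T\to\{0,1\}$, let $\mathcal E(\sigma)$ be the decreasing event that no open path joins two differently labeled nodes. Put $\psi(\sigma)=-\ln\mathbb P(\mathcal E(\sigma))$. We have $\mathbb P(\mathcal E(\sigma))\ge\mathbb P(X|_T=\sigma)$. So if $\sigma$ is distributed as $X|_T$, then
$$\mathbb E\psi(\sigma)\le H(\sigma)\le|T|\ln2.\tag{1}$$

The next proof uses a sequential coupling in the style of Marton [Mar86].

**Lemma 5.** For each $\sigma$, there is a coupling of $\omega$ with a subgraph $\omega^-$ of law $\mathbb P(\cdot\mid\mathcal E(\sigma))$ and a coloring $\chi:V\to\{0,1\}$ such that:

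- $\chi$ extends $\sigma$ and is constant on the components of $\omega^-$;
- the number $f$ of bichromatic edges of $\omega$ satisfies $\mathbb Ef\le2\psi(\sigma)$.

*Proof.* Let $S_i=\sigma^{-1}(i)$. Sample $\omega^-$ by exploring from $S_1$. At each step, examine a new edge $e$ from a reached node to an unreached node $x$. Write $r=r_e$. Let $v$ be the probability that $x\leftrightarrow S_0$ in $\omega^-$, given the past and given that $e$ is closed.

Opening $e$ multiplies the probability of $\mathcal E(\sigma)$ by $1-v$. So $e$ is open in $\omega^-$ with conditional probability $\tilde r=r(1-v)/(1-rv)$. If it is open, put it in $\omega$. If it is closed, add it to $\omega$ with probability $rv$, using a fresh coin. Note that $\tilde r+(1-\tilde r)rv=r$.

When the exploration ends, the unexamined edges have their original law. Give them the same states in both graphs. Then $\omega$ has law $\mathbb P$.

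Let $\chi$ be $0$ exactly on the nodes connected to $S_0$ in $\omega^-$. A bichromatic edge of $\omega$ must be an added edge with $\chi(x)=0$. A step creates one with conditional probability
$$(1-\tilde r)rv^2=\frac{r(1-r)v^2}{1-rv}.$$
The relative entropy of the step is
$$\tilde r\ln(1-v)-\ln(1-rv)=\frac1{1-rv}\sum_{i\ge2}\frac{(r-r^i)v^i}{i(i-1)}\ \ge\ \frac{r(1-r)v^2}{2(1-rv)}.$$
By the chain rule, these relative entropies have expected sum $\psi(\sigma)$. ∎

## 3 Concentration of the Number of Components

In this section $A$ is arbitrary and $K=K(A)$. The letters $c,C,C_1$ denote positive absolute constants, and $C$ may change from line to line.

### 3.1 A Resampling Lemma

**Lemma 6.** Let $j\ge1$ be an integer and $M\ge2$. Suppose $\|K\|_i\le Mi$ for all integers $i\ge j$. Let $A'\subseteq A$ and $K'=K(A')$.

Fix a family of collections of disjoint node sets. Suppose each collection has at most $j$ sets, all meeting $A$, which together contain at most $j$ nodes of $A'$. Let $N$ be the number of collections that occur. Then, with $k=\lceil C_1j\ln M\rceil$ and $0\le t\le j$,
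$$\mathbb E\Big[N\binom{K'}t\Big]\le\mathbb EN\cdot\mathbb E\binom{2K'+k}t+1 .$$

*Proof.* We write $U$ both for a collection and for its union. Obtain $\omega^U$ by resampling the edges that touch $U$. Given that $U$ occurs, $\omega^U$ has law $\mathbb P$. So the terms with $K'(\omega)\le2K'(\omega^U)+k$ contribute at most the first summand. For the other terms, we bound
$$\Sigma_x=\sum_U\mathbb P\big(U\text{ occurs},\ K'(\omega)=x,\ K'(\omega^U)<x/2\big),\qquad x>k.$$
By the choice of $C_1$ we may assume $x\ge100j$.

On this event, let $\mathcal O$ be the set of components of $\omega$ outside $U$ that meet $A'$. Then $x-j\le|\mathcal O|\le x$. Join two members of $\mathcal O$ if $\omega^U$ has a path between them that meets no other member. This auxiliary graph has fewer than $x/2$ components, so it contains a forest with at least $0.4x$ edges.

For $W\subseteq\mathcal O$, let $\omega^{U,W}$ agree with $\omega$ on edges touching $W$, and with $\omega^U$ elsewhere. Every forest edge with both ends outside $W$ is still realized in $\omega^{U,W}$. For a uniformly random $W$, at least $x/10$ forest edges survive in expectation. So at least $x/20$ survive with probability at least $1/20$. In that case
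$$K'(\omega^{U,W})\le x-x/20+j\le0.96x.$$
Thus at least $2^{x-j}/20$ choices of $W$ satisfy this inequality.

Now fix $W$ and condition on the edges touching it, with $W$ occurring. For $U$ disjoint from $W$, the graph $\omega^{U,W}$ has the conditional law of $\omega$ and is independent of whether $U$ occurs. Hence
$$\frac{2^{x-j}}{20}\Sigma_x\le\mathbb E\Big[\mathbf 1\{K'\le0.96x\}\sum_Wz(W)\Big],\qquad z(W)=\mathbb E\Big[\binom K{\le j}\,\Big|\,W\text{ occurs}\Big].$$
Here $W$ ranges over sets of components that meet $A'$.

Terms with $z(W)\le2^{0.02x}$ contribute at most $2^{0.98x}$. For the others, put $q=\lfloor x/j\rfloor$ and use $z\le z^q2^{-0.02x(q-1)}$. By Jensen's inequality and $\binom K{\le i}\le(e(K+i)/i)^i$,
$$\mathbb E\sum_{|W|\le x}z(W)^q\le\mathbb E\Big[\binom K{\le x}\binom K{\le j}^q\Big]\le\Big(\frac{e^2}{xj}\Big)^x\mathbb E(K+x)^{2x}\le\Big(\frac{9e^2M^2x}j\Big)^x .$$
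Since $x/j\ge C_1\ln M$, these terms contribute at most $1$ when $C_1$ is large. So $\Sigma_x\le40\cdot2^{j-0.02x}$.

Finally, $\binom xt\le(ex/j)^j$. Therefore $\sum_{x>k}\binom xt\Sigma_x\le1$ when $C_1$ is large. ∎

### 3.2 An Exponential Moment

To assign *random levels of depth $\ell$*, give each terminal an independent level in $\{0,\dots,\ell\}$ that is at most $i$ with probability $2^{i-\ell}$. Let $A_i$ be the set of terminals of level at most $i$. The level of a component is the least level of its terminals.

**Proposition 7.** Let $b\ge2$ and $k_0\ge\max\{b,\ \mathbb EK,\ 2^{1-b^2}|A|\}$ be integers. Then
$$\mathbb E\Big(1+\frac c{b\ln b}\Big)^K\le e^{2bk_0}.$$

*Proof.* Let $M=\max\{2,\ \sup_{j\ge k_0}\|K\|_j/j\}$.

*Step 1: components with one terminal.* Fix $A'\subseteq A$ and $j\ge k_0$, and put $Z_t=\mathbb E\binom{J(A')}t$. For $t<j$, apply Lemma 6 with $N=\binom{J(A')}t$ to get
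$$(t+1)Z_{t+1}\le\mathbb E[NK']\le(2k_0+k)Z_t+1.$$
By induction, $Z_t\le(2k_0+k+1)^t/t!$ for $t\le j$. Since $j!\binom Jj\ge(J-j)_+^j$, it follows that
$$\|J(A')\|_j\le Cj\ln M.\tag2$$

*Step 2: one level.* Take random levels of depth $b^2-1$, and let $n_i$ count the components of level $i$. Let $i\ge1$, and let $u$ be the density of $A_{i-1}$. A component with $x$ terminals has level $i$ with probability
$$(1-u)^x-(1-2u)^x\le xu(1-u)^{x-1}.$$
The right side is the probability that it has exactly one terminal in $A_{i-1}$. So, given $\omega$, the count $n_i$ is stochastically dominated by $J(A_{i-1})$. Also $n_0\le|A_0|$, a binomial variable of mean at most $k_0$.

By (2), $\|n_i\|_j\le Cj\ln M$ for all $i$ and all $j\ge k_0$. Summing over $i$ gives $M\le Cb^2\ln M$, and hence $\ln M\le C\ln b$.

*Step 3: groups of levels.* Divide the levels into $b$ groups of $b$ consecutive levels. Let $m_g$ count the components with level in group $g$. Step 2 gives $\|m_g\|_j\le Cjb\ln b$, averaged over the levels. By Markov's inequality and $b\sum_{j\ge k_0}4^{-j}<1$, we can fix the levels so that
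$$\|m_g\|_j\le M'j\quad\text{for all }g\text{ and all }j\ge k_0,\qquad M'=Cb\ln b.$$

Let $j=j_1+\dots+j_b\ge bk_0$, and put $\Pi_g=\mathbb E\prod_{g'\ge g}\binom{m_{g'}}{j_{g'}}$. Identify all terminals of groups before $g$ to a single node, which does not increase $K$. Apply Lemma 6 in this graph. Take $A'$ to be the terminals of groups up to $g$, and $N=\prod_{g'>g}\binom{m_{g'}}{j_{g'}}$.

The collections counted by $N$ avoid $A'$, and $m_g\le K'\le m_g+1$. Also $k\le CM'j/b$ and $k_0\le j/b$. Therefore
$$\Pi_g\le\Pi_{g+1}\frac{\big(CM'(j_g+j/b)\big)^{j_g}}{j_g!}+1\le\Pi_{g+1}(CM')^{j_g}e^{j_g+j/b}+1.$$
Iterate over $g$, and sum over the at most $4^j$ choices of $(j_g)$. This gives $\mathbb E\binom Kj\le D^j$ for all $j\ge j_0:=bk_0$, where $D=Cb\ln b\ge1$.

In particular $\|K\|_{j_0}\le2Dj_0$. With $y=1/(2D)$,
$$\mathbb E(1+y)^K=\sum_jy^j\,\mathbb E\binom Kj\le\sum_{j<j_0}\frac{j_0^j}{j!}+\sum_{j\ge j_0}2^{-j}\le e^{2j_0}.\qquad∎$$

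## 4 Separated Sets Meet Many Components

Theorem 2 follows at once from Propositions 9 and 10 below.

### 4.1 Strengthening a Counterexample

**Lemma 8.** If $B$ is $\alpha$-separated, $T\subseteq B$ and $0<\theta<1$, then
$$\mathbb EK(T)\le\theta|T|+\frac{\mathbb EJ(B)}{\alpha\theta}.$$

*Proof.* For $h\in[0,\infty)^B$, write $h(S)=\sum_{a\in S\cap B}h_a$. Choose $h$ to maximize $\mathbb E\sum_S(1-e^{-h(S)})-\theta h(B)$, where $S$ ranges over the components. Let $S_a$ be the component of $a$, and put $z_a=\mathbb Ee^{-h(S_a)}$. The first-order conditions give $z_a\le\theta$, with equality when $h_a>0$.

Add a node $g$, joined to each $a$ by an edge that is open with probability $1-e^{-h_a}$. Then $z_a=\mathbb P(a\not\leftrightarrow g)$. In expectation, at most $h(B)$ components of $\omega$ attach to $g$. Hence $\mathbb EK(T)\le\theta|T|+h(B)$.

It remains to show that $\mathbb P(s\not\leftrightarrow B\setminus\{s\})\ge\alpha\theta h_s$ in $G$ whenever $h_s>0$. This is clear if $B=\{s\}$. Otherwise delete the edge $sg$, and let $z'_a$ be the new disconnection probabilities. Then $z_s'=e^{h_s}\theta$. For $a\ne s$, Harris' inequality gives
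$$z'_a=z_a+(e^{h_s}-1)\,\mathbb E\big[e^{-h(S_a)};\,s\in S_a\big]\le\theta+(e^{h_s}-1)(1-\alpha)\theta .$$
By (F3), and because adding $g$ only helps connections,
$$\mathbb P(s\not\leftrightarrow B\setminus\{s\})\ge z'_s-\max_{a\ne s}z'_a\ge\alpha\theta(e^{h_s}-1).\qquad∎$$

**Proposition 9.** Suppose Theorem 2 fails for $\alpha$. Then for every $\beta\ge1$ there are arbitrarily large $\alpha$-separated sets $T$ with $\mathbb Ee^{\beta K(T)}\le e^{|T|}$.

*Proof.* Let $b$ be a large even integer, and set
$$x=e^\beta-1,\quad\theta=\frac1{8x},\quad\ell=\frac{b^2}2,\quad u=2^{-\ell},\quad\rho=\frac2{\alpha\theta\ell}.$$
Take an $\alpha$-separated set $A$ of size $m$ with $\mathbb EK(A)/m$ sufficiently small in terms of $b$. Since $K(A)\ge1$, this also makes $m$ as large as we wish.

Take random levels of depth $\ell$. For $i\ge1$, a component counted by $J(A_i)$ has level $i$ with probability $1/2$. So $\mathbb EK(A)\ge\frac12\sum_{i=1}^\ell\mathbb EJ(A_i)$. Applying Lemma 8 to $A_0\subseteq A_i$ for each $i$ gives
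$$\mathbb E\sum_Sw(S)\le\theta um+\rho\,\mathbb EK(A),\qquad w(S)=1-(1-u)^{|S\cap A|}.\tag3$$
The same inequality holds in every graph $G-U$, with terminals $A\setminus U$.

For $s,t\ge0$, let $\Phi(s,t)=\mathbb E\prod_S(1+sw(S)+t)$, with the product over components that meet $A$. Expanding the product,
$$\partial_s\Phi=\mathbb E\sum_U\ \prod_{S\in U}(sw(S)+t)\sum_{S\notin U}w(S),$$
where $U$ ranges over sets of such components. Condition on each $U$ occurring and apply (3) in $G-U$. This gives
$$\partial_s\Phi\le\theta um\,\Phi+\rho\,\partial_t\Phi.$$
Integrating along $s\mapsto(s,\rho(x-s))$ yields $\Phi(x,0)\le e^{um/8}\,\Phi(0,\rho x)$.

For large $b$ we have $\rho x\le c/(b\ln b)$. Proposition 7 with $k_0=\lceil2u^2m\rceil$ then gives $\Phi(0,\rho x)\le e^{2bk_0}\le e^{um/8}$. Thus
$$\mathbb Ee^{\beta K(A_0)}=\Phi(x,0)\le e^{um/4}.$$
For large $m$, some value $T$ of $A_0$ therefore has $|T|\ge um/2$ and $\mathbb Ee^{\beta K(T)}\le2e^{um/4}\le e^{|T|}$. ∎

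### 4.2 An Encoding Argument

**Proposition 10.** For every $\alpha$ there are $\beta\ge1$ and $m_0$ such that no $\alpha$-separated set $A$ of size $m\ge m_0$ satisfies $\mathbb Ee^{\beta K(A)}\le e^m$.

*Proof.* Let $\lambda>0$ be small. All $o(\cdot)$ terms refer to $\lambda\to0$ and are uniform in the graph and in $m$. Choose $k\ge1$ with $(1-\alpha/2)^k\le\lambda^2$, and set
$$h=\lambda^2,\qquad s=\lceil\lambda^{-3/2}\rceil,\qquad\beta=(k+1)s/\lambda^3,\qquad m_0=s/\lambda^3.$$

Suppose such a set $A$ exists. In this proof, state vectors have $p=1/2$, and $K(\xi)$ counts the components of a graph $\xi$ that meet $A$. By (F2), every event $\mathcal E$ satisfies
$$\mathbb E[K(\omega)\mid\mathcal E]\le\big(m-\ln\mathbb P(\mathcal E)\big)/\beta.\tag4$$

*Step 1: splitting $\omega$.* Let $X^1,\dots,X^k$ be independent copies of $X|_A$. By Harris' inequality and (1), the event $\mathcal E^*=\bigcap_i\mathcal E(X^i)$ satisfies $\mathbb E[-\ln\mathbb P(\mathcal E^*)]\le km$.

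Given the $X^i$, use (F1) to couple $\omega\sim\mathbb P$ with a subgraph $\omega^*\sim\mathbb P(\cdot\mid\mathcal E^*)$. Then $\omega$ is independent of the $X^i$, and by (4),
$$\mathbb EK(\omega)\le\mathbb EK(\omega^*)\le\lambda hm.$$

Call $(X^1_a,\dots,X^k_a)$ the *word* of the terminal $a$. Terminals in one component of $\omega^*$ share a word. Keep each word independently with probability $\lambda$, and let $D$ be the set of terminals whose word is kept.

Two distinct terminals share a word with probability at most $\lambda^2$. By Chebyshev's inequality, every fixed $Z\subseteq A$ with $|Z|\ge s$ satisfies
$$\mathbb P(Z\cap D=\emptyset)\le\frac1{\lambda|Z|}+\lambda\le2\sqrt\lambda.\tag5$$

*Step 2: a sparse cut.* Let $T$ contain each terminal independently with probability $h$, and let $\sigma$ be a fresh copy of $X|_T$. Given $(T,\sigma)$, take $(\omega,\omega^-,\chi)$ from Lemma 5. Join this construction to that of Step 1 by using the same $\omega$, with the two conditionally independent given $\omega$. Then:

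- $(T,\sigma)$ is independent of $(\omega,\omega^*,D)$;
- $D$ is independent of $(\omega,\omega^-,T)$.

By (1), (4) and Lemma 5,
$$\mathbb Ef\le2H(\sigma\mid T)\le2hm,\qquad\mathbb EK(\omega^-)\le\lambda hm/s.$$

List $T$ in depth-first order of $\omega$. At least $|T|-K(\omega)$ consecutive pairs lie in one component. Each such pair has different labels with probability at least $\alpha/2$. By (F5), $\frac\alpha2(1-\lambda)hm\le2\,\mathbb Ef$. Hence
$$H(\sigma\mid T)\ge\tfrac\alpha8(1-\lambda)hm.\tag6$$
We will contradict (6) by showing that $H(\sigma\mid T)=o(hm)$.

*Step 3: the message.* The message is $\chi|_D$. The set $D$ consists of the terminals of certain components of $\omega^*$. Each component is chosen with probability $\lambda$, even given $\omega^*$ and $\chi$. The chosen components thus contain at most $\lambda\,\mathbb Ef$ bichromatic edges in expectation.

By (F5), in depth-first order of $\omega^*$ the message has at most $2\lambda\,\mathbb Ef+\mathbb EK(\omega^*)\le5\lambda hm$ runs in expectation. Encode it by its first bit and its successive differences. This gives
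$$H(\chi|_D\mid\omega,\omega^*,D)\le mH(5\lambda h)=o(hm).\tag7$$

*Step 4: decoding.* Cut the depth-first order of $A$ in $\omega$ into blocks of $s$ terminals. Guess that $\sigma(t)$ equals the color of the first member of $D$ in the block of $t$. We show that the expected number of wrong guesses is $o(hm)$.

First discard each $t\in T$ whose block, or whose component in $\omega^-$, has fewer than $s$ terminals or misses $D$. By (5), the expected number discarded is at most
$$s+s\,\mathbb EK(\omega^-)+4\sqrt\lambda\,hm=o(hm).$$

Put $\gamma=\sqrt{\ln(1/\lambda)}$. By Markov's inequality, with probability $1-o(1)$ we have $f\le\gamma hm$, $K(\omega)\le hm$, and a message with at most $\gamma\lambda hm$ runs.

Given $(\omega,\omega^*,D)$, there are $e^{o(hm)}$ messages with that few runs. For each of them, apply (F4) in $\omega$ to its two color classes, in both orders, with cut size $\gamma hm$. This produces a list of at most $e^{2\gamma hm}$ sets. The list does not depend on $T$.

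On the event above, the list contains sets $U_0,U_1$ with two properties. The set $U_i$ contains every node joined to $D$ by a path of color $i$ in $\omega$. It also avoids the members of $D$ of color $1-i$.

An undiscarded $t$ is joined to $D$ in $\omega^-$, so it lies in $U_{\sigma(t)}$. If its guess is wrong, its block also contains a node outside $U_{\sigma(t)}$. We then say that $U_{\sigma(t)}$ *splits* the block.

When $K(\omega)\le hm$, (F5) shows that each listed set splits at most $3\gamma hm$ blocks. These blocks hold at most $6\gamma\sqrt\lambda\,m$ terminals. Fix $\eta>0$. The probability that $T$ contains at least $\eta hm$ of them is at most
$$\big(6e\gamma\sqrt\lambda/\eta\big)^{\eta hm}\le e^{-3\gamma hm}$$
for small $\lambda$, since $\sqrt\lambda=e^{-\gamma^2/2}$.

By a union bound over the list, with probability $1-o(1)$ at most $2\eta hm$ undiscarded guesses are wrong. The exceptional event contributes $o(hm)$ errors by Cauchy–Schwarz, because $\mathbb E|T|^2\le2(hm)^2$. As $\eta$ is arbitrary, the expected number of errors is $o(hm)$.

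By concavity, the error pattern has entropy at most $hm\,H(o(1))=o(hm)$ given $T$. Given $(T,\omega,\omega^*,D)$, the message and the error pattern determine $\sigma$. With (7),
$$H(\sigma\mid T)=H(\sigma\mid T,\omega,\omega^*,D)=o(hm).$$
This contradicts (6) for small $\lambda$. ∎

This completes the proof of Theorem 2.

## 5 An Upper Bound for Arbitrary Graphs

Representatives are correlated, so we need a procedure that uses only their marginals. Classical binary splitting [Hwa72] is one.

**Lemma 11.** The states of any $N$ nodes can be found exactly with at most $1+4pN\log(1/p)$ tests in expectation.

*Proof.* Choose $j$ with $1/p\le2^j<2/p$. Repeatedly test the next $2^j$ unresolved nodes, or all of them if fewer remain. After a positive result, find the first defective in that pool with at most $j$ further tests. There are at most $1+pN$ negative pools, and each defective costs at most $j+1\le\log(1/p)+2$ tests. ∎

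*Proof of the upper bound in Theorem 1.* Let $\alpha=\epsilon/3$, $\delta=\delta(\alpha)\le1$, $\epsilon'=\alpha\delta/2$ and $m=\lceil\kappa(\epsilon')/\epsilon'\rceil$. Say that $a$ *covers* $v$ if $\mathbb P(a\not\leftrightarrow v)<\alpha$. Use the following algorithm.

1. Draw $m$ independent uniform nodes. Starting from $R=\emptyset$, add each one to $R$ unless a member of $R$ already covers it.
2. Find the states of $R$ by Lemma 11.
3. Give each covered node the state of a representative that covers it. Declare the other nodes non-defective.

By the definition of $\kappa$, the sample meets at most $\kappa(\epsilon')+\epsilon'm\le2\epsilon'm$ components in expectation. The set $R$ is $\alpha$-separated, so Theorem 2 gives
$$\mathbb E|R|\le2\epsilon'm/\delta=\alpha m.$$

Each draw joins $R$ with probability equal to the current uncovered fraction, and that fraction never increases. The expected final uncovered fraction is therefore at most $\mathbb E|R|/m\le\alpha$. An uncovered node is misclassified with probability $p$, and a covered node with probability at most $2p\alpha$. The expected error is at most $3\alpha pn=\epsilon pn$.

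Finally $\kappa(\epsilon')\ge1-\epsilon'\ge\epsilon'$, so $\mathbb E|R|\le4\kappa(\epsilon')/\delta$. Lemma 11 gives the bound with $C=16/\delta$. ∎

## 6 A Strategy with Explicit Constants

Simulate an independent copy $\omega'$ of $\omega$, and order $V$ by depth-first search of $\omega'$. Draw $m-1$ independent uniform nodes and find their states by Lemma 11. Give every other node the state of the nearest preceding sampled node, or state $0$ if there is none.

*Proof of Theorem 3.* List $m$ uniform samples in this order, breaking ties at random. A *run* is a maximal stretch of the list inside one component of $\omega$. Let $L(m)$ be the expected number of runs. We claim that
$$pL(m)\le12\,\mathrm{OPT}(\epsilon)+16\epsilon pm.\tag8$$

Fix the sample. For $y\in\{0,1\}^m$, let $\phi(y)$ be the expected number of consecutive pairs that lie in one component of $\omega'$ and have different labels. Attach to each sample a new leaf, by an edge that is open with probability $1/2$. Regard $y$ as labeling these leaves. Both leaf edges of a pair are open with probability $1/4$. So Lemma 5 and (F5) give $\phi(y)\le16\psi(y)$.

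Take any algorithm with error at most $\epsilon pn$ and $\tau$ expected tests. Let $Y$ be its output on the sample, and let $\Delta$ count the errors in $Y$. Put $I_1=I(\omega;\hat X)$ and $I_2=I(X;\hat X\mid\omega)$, so that $I_1+I_2\le\tau\ln2$.

Let $g(\omega,y)=\mathbb P(\mathcal E(y)\mid\omega)$. Closing the leaf edges at the errors ensures $\mathcal E(Y)$, so $g(\omega,Y)\ge2^{-\Delta}$. Apply (F2) to $\ln g(\omega,y)+\psi(y)$, comparing the law of $(\omega,Y)$ with the product of its marginals. Averaging over the sample gives
$$\mathbb E\psi(Y)\le I_1+\epsilon pm\ln2.$$

Changing one label changes $\phi$ by at most $2$. Nodes in different components of $\omega$ have different states with probability at least $p$. Hence, with $A$ the sample,
$$p\big(L(m)-\mathbb EK(A)\big)\le\mathbb E\phi(X|_A)\le16I_1+(16\ln2+2)\epsilon pm.$$
By Lemma 4, $p\,\mathbb EK(A)\le p\kappa(2\epsilon)+2\epsilon pm\le3I_2+2\epsilon pm$. Adding these two bounds proves (8).

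Take $m=\lceil3\,\mathrm{OPT}(\epsilon)/(4\epsilon p)\rceil$, so that $L(m)\le32\epsilon m$. Treat a uniform node as the $m$-th sample. By exchangeability, it starts a run with probability $L(m)/m$. It is therefore misclassified with probability at most $2pL(m)/m\le64\epsilon p$. Lemma 11 with $N=m-1$ gives the stated number of tests. ∎

## 7 Conclusion

On every edge-faulty graph, a set of representatives proportional in size to the number of relevant components predicts almost all states. Testing these representatives matches a tester who sees the components, up to constants and a change in the error parameter.

The dependence on the error remains open. A path with $1-r=\alpha$ shows that $\delta(\alpha)\le\alpha$, and we conjecture that $\delta(\alpha)$ has this order. Our representatives are chosen in advance but tested adaptively, so a matching result for non-adaptive designs is also open.
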